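\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\hull}{\mathcal{H}}
\newcommand{\procs}{\mathcal{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\mstate}{\mathsf{state}}
\newcommand{\mecho}{\mathsf{echo}}
\newcommand{\mstop}{\mathsf{stop}}

\title{A Simple Proof of the Bounds for Byzantine Vector Consensus\\
in Complete Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ fully connected processes each hold a point of $\R^d$, and
that up to $f$ of them are Byzantine. In \emph{Byzantine vector consensus},
the non-faulty processes must agree on a point in the convex hull of their
own inputs. We give a short proof of the two bounds of Vaidya and Garg, the
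second of which is also due to Mendes and Herlihy:
\begin{itemize}
\item Exact agreement is possible in a synchronous system if and only if
$n\ge\max(3f+1,(d+1)f+1)$.
\item Approximate agreement is possible in an asynchronous system if and only
if $n\ge(d+2)f+1$.
\end{itemize}
The difficult part is the asynchronous algorithm, and this is the part that
we replace. Our algorithm needs no reliable broadcast, no witness technique
and no common core. It uses Helly's theorem in the first round and plain
averages afterwards. A change of coordinates lets it handle inputs of unknown
magnitude, and every non-faulty process halts.
\end{abstract}

\section{Introduction}
\label{s_intro}

We study \emph{Byzantine vector consensus} (BVC) among processes
$\procs=\{p_1,\dots,p_n\}$, $n\ge2$. Process $p_i$ starts with an input
$x_i\in\R^d$, $d\ge1$. Up to $f$ processes are faulty, and nothing is assumed
about their behavior. Any two processes share a reliable channel, so the
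recipient of a message knows its sender. Algorithms are deterministic and
compute with exact reals. This is the model of Vaidya and Garg \cite{VG}.
They also assume FIFO channels; our proofs hold with or without that
assumption. Let $K$ be the convex hull of the non-faulty inputs.

\paragraph{Exact BVC:} Three conditions are required in every execution.
\begin{itemize}
\item \emph{Agreement}: No two non-faulty processes decide differently.
\item \emph{Validity}: Every decision of a non-faulty process lies in $K$.
\item \emph{Termination}: Every non-faulty process eventually decides and halts.
\end{itemize}

\paragraph{Approximate BVC:} When delays are finite but unbounded, a single
fault rules out exact agreement \cite{FLP}. Following Dolev et
al.\ \cite{DLPSW}, one then keeps validity and termination, fixes
$\epsilon>0$, and weakens the first condition.
\begin{itemize}
\item \emph{$\epsilon$-Agreement}: Decisions of non-faulty processes differ
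by at most $\epsilon$ in each coordinate.
\end{itemize}

\noindent We reprove the main result of \cite{VG} (see also \cite{MH,MHVG}).
\begin{itemize}
\item Synchronous Exact BVC is solvable if and only if
$n\ge\max(3f+1,(d+1)f+1)$ (Theorems \ref{t_sync_nec} and \ref{t_sync_suff}).
\item Asynchronous Approximate BVC is solvable if and only if $n\ge(d+2)f+1$
(Theorems \ref{t_async_nec}, \ref{t_async_suff} and \ref{t_unbounded}).
\end{itemize}
For the lower bounds and the synchronous algorithm, we only condense the
arguments of \cite{VG,MH}. Our contribution is the proof of asynchronous
sufficiency. The separate bounds in \cite{VG} for restricted round structures
are not considered here.

\subsubsection*{Earlier Proofs}

Vaidya and Garg \cite{VG} and Mendes and Herlihy \cite{MH} both build on the
scalar algorithm of Abraham, Amit and Dolev \cite{AAD}, and their proofs have
three layers. Reliable broadcast \cite{Bracha} binds each faulty process to
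one value per round. The witness technique then gives any two non-faulty
processes $n-f$ values in common. Lastly, a geometric argument turns this
overlap into convergence. F\"ugger and Nowak \cite{FN} and Melnyk
\cite{Melnyk} improve the last layer, on top of reliable broadcast with
witnesses or with a common core. Dotan, Stern and Zohar \cite{DSZ} point out
that geometry is needed only in the first round, after which averaging
suffices. To achieve this, they keep both lower layers and also check each
value against its history. Dolev and Gafni \cite{DG}, in the spirit of Coan
\cite{Coan}, reduce the problem to benign faults by a simulation over
causally ordered reliable broadcast.

Reliable broadcast has been avoided for two-valued inputs \cite{Delphi,AFW},
and for inputs on a line or a tree \cite{MW}. The two-valued algorithms
follow the pattern of Most\'efaoui, Moumen and Raynal \cite{MMR}, in which a
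process may echo several values but votes for only one. They make progress
because some value is held by $f+1$ non-faulty processes. With vector inputs,
all the values may be different.

\subsubsection*{A Simpler Approach}

We let each process echo the \emph{result of the update rule} on
\emph{every} set of $n-f$ values that it has accepted. Eventually all
non-faulty processes try the same set of $n-f$ non-faulty values, so some
result collects $n-f$ echoes. A process may adopt any result with that many
echoes. The others will see at least $f+1$ of those echoes, which proves to
them that a non-faulty process computed the result. Faulty processes remain
free to tell different things to different recipients. Thus the first two
layers disappear, and the third becomes a cancellation of equal terms in two
averages. The asynchronous proof imports only Helly's theorem.

Several ingredients are borrowed. Choosing a canonical point for every
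$(n-f)$-subset is from \cite{VG}. Using Helly's theorem in place of
Tverberg's is from \cite{MH}, and averaging after one geometric round is from
\cite{DSZ}. The echo thresholds and the relaying of $\mstop$ messages go back
to \cite{Bracha,ST}, and the echo-then-vote pattern to \cite{MMR}. The
cancellation estimate is of a kind familiar from clock synchronization
\cite{LM}. To our knowledge, the new points are the echoing of all computed
results in place of reliable broadcast, and the treatment of unbounded inputs
in Section \ref{s_unbounded}.

\subsubsection*{Notations}

We write $\hull(Y)$ for the convex hull of a set or multiset $Y$, and $|Y|$
for its size with multiplicities. The norm $\|\cdot\|$ is the maximum norm,
and $\diam$ is the corresponding diameter, with $\diam\emptyset=0$. Recall
that $\diam\hull(Y)=\diam Y$. The standard basis of $\R^d$ is
$e_1,\dots,e_d$.

\section{Synchronous Systems}
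\label{s_sync}

As in \cite{VG}, this section relies on two classical facts about scalar
values in synchronous systems \cite{PSL,Lynch}. Neither is used in the
asynchronous case.
\begin{itemize}
\item[(A)] If $2\le n\le3f$, no algorithm makes the non-faulty processes
decide on a common bit that equals their input bit whenever they all have the
same one.
\item[(B)] If $n\ge3f+1$, there is a terminating algorithm by which a
designated sender transmits a value so that all non-faulty processes obtain
the same value, namely the sender's value if the sender is non-faulty.
\end{itemize}

\subsection{Necessary Condition for Exact BVC}

One lemma gives the dependence on $d$ in both lower bounds.

\begin{lemma}
\label{l_simplex}
Let $c>0$, and let $A\subseteq\procs$ satisfy $2\le|A|\le(d+1)f$, with
$A=\procs$ if the system is synchronous. The processes in $A$ can be given
inputs, two of them at distance $c$, such that the following holds for every
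algorithm satisfying validity. In any finite execution in which only
processes in $A$ take steps, and all follow the algorithm, a process can
decide only on its own input.
\end{lemma}

\begin{proof}
Split $A$ into non-empty groups $G_0,\dots,G_r$ of size at most $f$, where
$1\le r\le d$. Give group $G_k$ the input $a_k$, where $a_0=0$ and
$a_k=c\,e_k$ for $k\ge1$. Suppose that a process in $G_i$ decides on $w$, and
let $j\ne i$. The same steps can occur when $G_j$ is the set of faulty
processes, while any processes outside $A$ have input $a_i$ and are slow.
Validity therefore gives $w\in\hull(\{a_k:k\ne j\})$. The points $a_k$ are
affinely independent, so $w$ has unique barycentric coordinates, and its
$j$-th coordinate is $0$. This holds for all $j\ne i$, so $w=a_i$.
\end{proof}

\begin{theorem}
\label{t_sync_nec}
If a synchronous algorithm solves Exact BVC, then
$n\ge\max(3f+1,(d+1)f+1)$.
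\end{theorem}

\begin{proof}
Encode an input bit $b$ as $b\,e_1$, and output $0$ if the decision vector is
zero and $1$ otherwise. This solves the problem in (A), so $n\ge3f+1$. If
$n\le(d+1)f$, then Lemma \ref{l_simplex} with $A=\procs$ gives a fault-free
execution that violates agreement.
\end{proof}

\subsection{Sufficient Condition for Exact BVC}

\begin{theorem}[Helly's Theorem \cite{Helly}]
A finite family of convex sets in $\R^d$ has a common point, provided that
every subfamily of at most $d+1$ sets has one.
\end{theorem}

\begin{lemma}
\label{l_safe}
Let $Y$ be a finite multiset in $\R^d$ with $|Y|>(d+1)f$. Some point lies in
$\hull(T)$ for every $T$ obtained from $Y$ by deleting at most $f$ members.
\end{lemma}

\begin{proof}
Any $d+1$ such deletions together remove at most $(d+1)f$ members, so some
member of $Y$ survives them all. Helly's theorem now applies to the sets
$\hull(T)$.
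\end{proof}

Fix one such point $z(Y)$ for each $Y$, say the lexicographically least. By
deleting the members contributed by faulty processes, we see that
\begin{equation}
\label{e_safe}
z(Y)\in K\quad\text{if all but at most $f$ members of $Y$ are non-faulty inputs.}
\end{equation}

\begin{theorem}
\label{t_sync_suff}
If $n\ge\max(3f+1,(d+1)f+1)$, then a synchronous algorithm solves Exact BVC.
\end{theorem}

\begin{proof}
Transmit every coordinate of every input using (B). The non-faulty processes
obtain the same multiset $Y$ of $n$ vectors, in which their own inputs appear
unaltered. They all decide on $z(Y)$, which is valid by (\ref{e_safe}).
\end{proof}

\section{Asynchronous Systems}
\label{s_async}

\subsection{Necessary Condition for Approximate BVC}

\begin{theorem}
\label{t_async_nec}
If an asynchronous algorithm solves Approximate BVC, then $n\ge(d+2)f+1$.
\end{theorem}

\begin{proof}
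Suppose that $2\le n\le(d+2)f$. Choose a set $A$ of $\min(n,(d+1)f)\ge2$
processes, and give them the inputs of Lemma \ref{l_simplex} with
$c=2\epsilon$. At most $f$ processes remain; let them crash at the start.
Every process in $A$ must decide, and by the lemma it decides on its own
input. This violates $\epsilon$-agreement.
\end{proof}

\subsection{Sufficient Condition for Approximate BVC}
\label{ss_async_suff}

From now on, $n\ge(d+2)f+1$. In particular $n>3f$, so
\[
\lambda=\frac{2f}{n-f}<1 .
\]
(We take $\lambda^0=1$ also when $f=0$.) In this section we assume, as the
proof in \cite{VG} does, that all coordinates of the non-faulty inputs lie in
a known interval $[\nu,U]$. Section \ref{s_unbounded} removes the assumption.

The update rule of round $t$ acts on multisets $Y$ of $n-f$ vectors:
\[
F_1(Y)=z(Y),\qquad\quad F_t(Y)=\frac1{n-f}\sum_{w\in Y}w\quad(t\ge2).
\]
The point $z(Y)$ exists because $n-f>(d+1)f$. For $t\ge1$, call a pair
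$(t,w)$ \emph{final} if $\lambda^{t-1}(U-\nu)\le\epsilon$.

Messages have the form $(\mstate,t,w)$, $(\mecho,t,w)$ or $\mstop$. A process
sends each of its messages once, to all $n$ processes including itself. It
ignores malformed messages, and for each sender and each $t$ it keeps only
the first message $(\mstate,t,\cdot)$ to arrive. At a given process:
\begin{itemize}
\item A pair $(t,w)$ is \emph{weakly supported} once $(\mecho,t,w)$ has
arrived from $f+1$ distinct processes, and \emph{strongly supported} once it
has arrived from $n-f$. Strong support implies weak support.
\item A kept message $(\mstate,t,w)$ is \emph{accepted} immediately if $t=0$,
and otherwise as soon as $(t,w)$ is weakly supported.
\end{itemize}

\medskip\hrule\smallskip
\noindent\textbf{Echo algorithm for Approximate BVC}, at process $p_i$:
\smallskip\hrule\medskip

\noindent Set $v_i[0]=x_i$ and send $(\mstate,0,x_i)$. After each arrival of a
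message, apply the rules below in order. Rules 1 and 2 remain in force for
all $t\ge1$ simultaneously, until the process halts.
\begin{enumerate}
\item For \emph{every} set of $n-f$ accepted messages $(\mstate,t-1,\cdot)$,
send $(\mecho,t,F_t(Y))$, where $Y$ is the multiset of their vectors.
\item If $v_i[t]$ is not yet set and some pair $(t,w)$ is strongly supported,
set $v_i[t]=w$ and send $(\mstate,t,w)$.
\item If some final pair is strongly supported, or $\mstop$ has arrived from
$f+1$ processes, send $\mstop$.
\item If some final pair $(t,w)$ is weakly supported, and $\mstop$ has arrived
from $n-f$ processes, decide on $w$ (for the earliest such pair) and halt.
\end{enumerate}
\hrule\medskip

Rules 1 and 2 produce convergence, and Rules 3 and 4 end the execution. Fix
an execution. For $t\ge1$, let
\[
E_t=\{\,w:\ \text{some non-faulty process sends }(\mecho,t,w)\,\}.
\]
This set is finite, since a process keeps at most $n$ state messages for each
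round. The two thresholds have the following properties.
\begin{itemize}
\item (Property 1) If $(t,w)$ is weakly supported at a non-faulty process,
then $w\in E_t$. Indeed, one of the $f+1$ senders is non-faulty.
\item (Property 2) If $(t,w)$ is strongly supported at a non-faulty process,
then it becomes weakly supported at every non-faulty process that never
halts. Indeed, at least $n-2f\ge f+1$ of the senders are non-faulty, and they
sent the echo to everyone.
\end{itemize}
The next two lemmas hold for any common function $F_1$ and any common choice
of which pairs are final.

\begin{lemma}
\label{l_contract}
For all $t\ge1$, we have $E_{t+1}\subseteq\hull(E_t)$ and
$\diam E_{t+1}\le\lambda\diam E_t$.
\end{lemma}

\begin{proof}
Let $u,u'\in E_{t+1}$. By Rule 1,
\[
u=\frac1{n-f}\sum_{p_k\in C}w_k,\qquad u'=\frac1{n-f}\sum_{p_k\in C'}w'_k,
\]
where $|C|=|C'|=n-f$, and $w_k$ and $w'_k$ are round-$t$ states that
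non-faulty processes accepted from $p_k$. By Property 1 all these vectors lie
in $E_t$, even when $p_k$ is faulty. Hence $u\in\hull(E_t)$.

The set $C\cap C'$ has at least $n-2f$ members. At least $n-3f$ of them are
non-faulty, and for these $w_k=w'_k=v_k[t]$. Cancel $n-3f$ such terms in
$u-u'$. This leaves $2f$ terms in each sum. Pairing them arbitrarily gives
$\|u-u'\|\le\frac{2f}{n-f}\diam E_t$.
\end{proof}

\begin{lemma}
\label{l_halt}
Suppose that, for some $T\ge1$, every pair $(T,w)$ with $w\in E_T$ is final.
Then every non-faulty process decides and halts.
\end{lemma}

\begin{proof}
\textbf{Part I: Some non-faulty process halts.} Suppose that none does, and
fix a set $G$ of $n-f$ non-faulty processes. We claim that, for every $t$,
each non-faulty process sends a round-$t$ state, and all non-faulty processes
eventually accept it. This is clear for $t=0$. If it holds for $t-1$, then
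every non-faulty process applies Rule 1 to the same multiset
$\{v_k[t-1]:p_k\in G\}$, and so they all send the same echo. Thus each
non-faulty $p_i$ eventually has at least one strongly supported pair for
round $t$, and it sends a state $v_i[t]$ by Rule 2. Whichever pair it used,
Property 2 shows that all non-faulty processes accept this state. The claim
follows.

At each non-faulty $p_i$, the pair $(T,v_i[T])$ becomes strongly supported,
and it is final by Property 1. So all non-faulty processes send $\mstop$, and
then they halt by Rule 4, a contradiction.

\textbf{Part II: All non-faulty processes halt.} A non-faulty process that
halts has received $\mstop$ from at least $n-2f\ge f+1$ non-faulty processes.
It follows that every non-faulty process sends $\mstop$: one that halts has
just applied Rule 3, and one that never halts eventually receives those $f+1$
messages. The first non-faulty process to send $\mstop$ had received it from
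at most $f$ processes, so it had a strongly supported final pair. A
non-faulty process that never halted would therefore obtain weak support for
this pair, by Property 2, and would receive $\mstop$ from $n-f$ processes.
Rule 4 would then make it halt.
\end{proof}

\begin{theorem}
\label{t_async_suff}
If $n\ge(d+2)f+1$ and the bounds $\nu,U$ are known, then the echo algorithm
solves Approximate BVC in an asynchronous system.
\end{theorem}

\begin{proof}
Since $\lambda<1$, all pairs with large enough $t$ are final, and Lemma
\ref{l_halt} gives \emph{termination}. By (\ref{e_safe}), $E_1\subseteq K$.
Lemma \ref{l_contract} then gives
\[
K\supseteq\hull(E_1)\supseteq\hull(E_2)\supseteq\cdots,
\qquad \diam\hull(E_t)\le\lambda^{t-1}(U-\nu).
\]
By Property 1, a decision taken from a pair $(t,w)$ lies in $E_t$, which
proves \emph{validity}. Two decisions taken from final pairs $(t,w)$ and
$(t',w')$ with $t\le t'$ both lie in $\hull(E_t)$. This set has diameter at
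most $\epsilon$, which proves \emph{$\epsilon$-agreement}.
\end{proof}

As written, Rule 1 sends up to $\binom nf$ echoes per round. A process can
instead forward the at most $n$ states that it accepts, with the names of
their senders, and let each recipient compute the echoes on its behalf. This
changes only the encoding of the echoes, and it uses $O(n^3)$ messages per
round. The local computation in each round is still exponential in $f$. The
factor $\lambda$ is less than $2/(d+1)$, but for $d=1$ and $n=3f+1$ it is
worse than the factor $1/2$ of \cite{AAD}.

\section{Approximate BVC without Known Bounds on the Inputs}
\label{s_unbounded}

When no bounds are known, the algorithms of \cite{AAD,MH,DSZ} run a
preliminary protocol to estimate the spread of the values. We avoid this step
by using homogeneous coordinates, which place all results of round 1 in the
unit ball of $\R^{d+1}$. The decision is then a ratio of two averages, as in
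the push-sum method \cite{KDG}.

For $t\ge1$, messages now carry vectors $w=(y,s)$ with $y\in\R^d$ and
$s\in\R$. Put $\delta_t=2\lambda^{t-1}$, and make three changes.
\begin{itemize}
\item The first update rule is $F_1(Y)=(z(Y),1)\,/\,(1+\|z(Y)\|)$.
\item A pair $(t,(y,s))$ is final if $s>\delta_t$ and
$2\delta_t\le\epsilon\,s\,(s-\delta_t)$.
\item The decision in Rule 4 is $y/s$.
\end{itemize}
Properties 1 and 2 and Lemmas \ref{l_contract} and \ref{l_halt} are
unaffected.

\begin{theorem}
\label{t_unbounded}
If $n\ge(d+2)f+1$, then the modified echo algorithm solves Approximate BVC in
an asynchronous system, for arbitrary inputs in $\R^d$.
\end{theorem}

\begin{proof}
Let $M$ be the largest norm of a non-faulty input; the processes need not
know it. The set
\[
L=\{(y,s):\ s\ge1/(1+M),\ \ y/s\in K,\ \ \|(y,s)\|\le1\}
\]
is convex, being the intersection of a half-space, the cone over
$K\times\{1\}$, and the unit ball. By (\ref{e_safe}), $E_1\subseteq L$. Lemma
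\ref{l_contract} then gives
\[
L\supseteq\hull(E_1)\supseteq\hull(E_2)\supseteq\cdots,
\qquad\diam\hull(E_t)\le\delta_t .
\]
With Property 1, this proves \emph{validity}. Since $\delta_t\to0$ and
$s\ge1/(1+M)$ throughout $L$, there is a $T$ for which all pairs $(T,w)$ with
$w\in L$ are final. Lemma \ref{l_halt} gives \emph{termination}.

Now let two decisions come from final pairs $(t,(y,s))$ and $(t',(y',s'))$
with $t\le t'$. Both vectors lie in $\hull(E_t)$, so $\|y-y'\|\le\delta_t$
and $|s-s'|\le\delta_t$. Using $\|y\|\le1$ and $s\le1$, we obtain
\[
\Bigl\|\frac ys-\frac{y'}{s'}\Bigr\|
=\frac{\|(s'-s)\,y+s\,(y-y')\|}{s\,s'}
\le\frac{2\delta_t}{s\,(s-\delta_t)}\le\epsilon ,
\]
which is \emph{$\epsilon$-agreement}.
\end{proof}

\section{Summary}

We have reproved the tight bounds for synchronous Exact BVC and asynchronous
Approximate BVC. In the asynchronous algorithm, the condition $n>(d+2)f$ is
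needed only to apply Helly's theorem to $n-f$ inputs. Convergence and halting
follow from $n>3f$ by counting, and the non-faulty processes never need a
consistent view of what a faulty process sent.

\end{document}
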